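# Stochastic Distributed Optimization under Average Second-order Similarity: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the minimization of a $\mu$-strongly convex finite sum held by $n$ nodes under $\delta$-average second-order similarity. Lin, Han, Ye and Zhang proved that their method AccSVRS solves this problem with $\tilde{\mathcal O}(n+n^{3/4}\sqrt{\delta/\mu})$ communications. We give a short, self-contained proof of their theorem, with the algorithm, parameters, assumptions and inexactness criterion unchanged. The key observation is that the momentum direction has the same mean as the gradient at the end of an epoch, up to the residual of the local solver. This leaves a single estimate, which concerns only the last step of the epoch. We also give a short proof of their nearly matching lower bound.

## 1 Introduction

Communication is often the main cost in distributed learning. We consider the problem

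$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where node $i$ holds a differentiable function $f_i$, node $1$ is the master, and each message between the master and another node is charged. When the $f_i$ have similar curvature, the master can save messages by using $f_1$ as a model of $f$.

Lin et al. [1] combined this idea with client sampling and direct acceleration. Their main result [1, Theorem 3.6] is that AccSVRS reaches an expected function gap $\varepsilon$ with $\mathcal O\big((n+n^{3/4}\sqrt{\delta/\mu})\log(1/\varepsilon)\big)$ communications. It requires neither smoothness of $f$ nor convexity of the components.

Their proof has three layers. 1) Each inner step is compared with an arbitrary point in a Bregman divergence. 2) These comparisons are averaged over an epoch. 3) The result is translated back to Euclidean distances and coupled with a mirror-descent inequality. We show that the comparison point need not enter the inner loop. The outer loop sees it only through a linear term, and a linear term is determined by a mean.

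### 1.1 Main Contributions

Table 1 compares our arguments with the original ones.

- First, we reduce an epoch to an identity for its mean and an inequality for its second moment (Lemma 3.1). Neither involves a comparison point or a value of $f$.
- Second, we deduce the full AccSVRS theorem by adding two elementary inequalities (Theorem 3.2).
- Third, we prove the lower bound of [1], on the same instance and in both parameter regimes, by a first-moment argument (Theorem 4.3).

No lemma of [1] or of any other paper is used.

*Table 1: Steps of the original proofs and their replacements.*

| Bound | In [1] | Here |
|---|---|---|
| Upper | One-step and one-epoch inequalities for every comparison point (Lemmas D.1, 3.1) | A mean identity and one last-step estimate |
| Upper | Strong convexity moved to Bregman form and back (Lemmas D.1, 3.5) | Not needed |
| Upper | Cocoercivity and a variance decomposition (Lemma 3.5) | Taylor's bound and the triangle inequality |
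| Upper | Mirror-descent coupling (Lemmas A.5, 3.5), then two cases for $\tau$ | Convexity of the squared norm, one case |
| Lower | Woodbury formula (Lemma F.2) | Invariant subspaces |
| Lower | Solving a restricted tridiagonal system (Proposition F.6) | Dropping nonnegative terms |
| Lower | Stopping times and a tail bound for geometric sums (Corollary F.4, Proposition F.5, Lemma A.6) | Linearity of expectation |

### 1.2 Related Work

**Distributed optimization under similarity.** Kovalev et al. [2] obtained the optimal rate under full participation. Khaled and Jin [3] used client sampling and Catalyst, which requires strongly convex components in their analysis and costs an extra logarithm. The later analyses of AccSVRS-type methods known to us keep the structure of [1]. Bylinkin and Beznosikov [4] use a Bregman epoch inequality for compressed messages, and Wang [5] adapts the lemmas of [1] to cohorts of clients.

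**Acceleration of randomized epochs.** Apart from [1], the closest work is Katyusha X [6], which treats a Euclidean SVRG epoch as one gradient step and supplies the outer loop of AccSVRS. Geometric epoch lengths, and the identity (10) below, go back to Lei and Jordan [7]. Linearizing $f$ at the output of an inexact proximal step is the approach of Monteiro and Svaiter [8]. Driving the momentum by an unbiased estimate appears in [9, 10], where the estimate is built by multilevel Monte Carlo. Our observation is that AccSVRS already contains an unbiased estimate of the kind needed.

**Lower bounds.** The hard instance of [1] splits Nesterov's tridiagonal quadratic [11] among the nodes, following Han et al. [12]. Tracking the expected number of discovered coordinates is also an established technique; see Arjevani and Shamir [13].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $x_*$ for the minimizer of $f$, and $f_*=f(x_*)$. The notation $T\sim\mathrm{Geom}(p)$ means $\mathbb P(T=t)=p(1-p)^{t-1}$ for $t\ge1$. The expectation $\mathbb E_k$ is conditional on everything before outer iteration $k$.

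**Definitions.** We need two notions.

**Definition 2.1.** A differentiable function $f$ is $\mu$-strongly convex if
$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\tfrac\mu2\|u-y\|^2\quad\text{for all }u,y.$$

**Definition 2.2.** The functions $f_i$ satisfy $\delta$-average second-order similarity (AveSS) if
$$\frac1n\sum_{i=1}^n\big\|\nabla[f_i-f](v)-\nabla[f_i-f](w)\big\|^2\le\delta^2\|v-w\|^2\quad\text{for all }v,w.$$

## 3 Algorithm and Theory

We work under the assumption of [1].

**Assumption 1.** The $f_i$ satisfy $\delta$-AveSS, $f$ is $\mu$-strongly convex, and $\delta\ge\mu>0$.

### 3.1 The Method: AccSVRS

The parameters are

$$
\theta=\frac1{4\sqrt n\,\delta},\qquad p=\frac1n,\qquad \tau=\min\Big\{\frac14,\ \frac{n^{1/4}}8\sqrt{\frac\mu\delta}\Big\},\qquad \alpha=\frac{\sqrt n}{8\delta\tau}. \tag{2}
$$

**Algorithm 1 (AccSVRS [1]).** Start from $z_0=y_0$ and put $\beta=0.3\mu\alpha$. For $k=0,1,\dots$:

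1. Set $x_{k+1}=\tau z_k+(1-\tau)y_k$.
2. Set $w_0=x_{k+1}$, compute $\nabla f(w_0)$, and draw $T\sim\mathrm{Geom}(p)$. For $t=0,\dots,T-1$, draw $i_t$ uniformly from $[n]$ and let $w_{t+1}$ approximately minimize
$$A^t(w)=\big\langle\nabla[f_{i_t}-f_1](w_t)-\nabla[f_{i_t}-f](w_0),\,w-w_t\big\rangle+\frac1{2\theta}\|w-w_t\|^2+f_1(w).$$
3. Set $y_{k+1}=w_T$, draw $j_k$ uniformly from $[n]$, and compute
$$G_{k+1}=p\Big(\nabla[f_1-f_{j_k}](x_{k+1})-\nabla[f_1-f_{j_k}](y_{k+1})+\frac{x_{k+1}-y_{k+1}}\theta\Big).$$
4. Set $z_{k+1}=(z_k-\alpha G_{k+1}+\beta y_{k+1})/(1+\beta)$.

Step 2 is called an epoch. Its approximate minimizers must satisfy

$$
\|\nabla A^t(w_{t+1})\|^2\le\frac\mu{20\theta}\,\big\|w_t-\arg\min A^t\big\|^2. \tag{3}
$$

All draws are independent. As is implicit in [1], the local solver does not look at $T$ or at future draws. One outer iteration costs $2(n-1)+2\,\mathbb ET+4=4n+2$ communications in expectation.

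### 3.2 Convergence Analysis of AccSVRS

Fix an outer iteration $k$. Define the last residual, the gradient corrected by it, and a scalar measure of progress:

$$
e=\nabla A^{T-1}(y_{k+1}),\qquad g=\nabla f(y_{k+1})-e,\qquad S=\langle g,x_{k+1}-y_{k+1}\rangle-\frac1\mu\|e\|^2.
$$

Strong convexity and the inequality $\langle e,v\rangle\ge-\frac1\mu\|e\|^2-\frac\mu4\|v\|^2$ give, for every $u$,

$$
f(u)\ge f(y_{k+1})+\langle g,u-x_{k+1}\rangle+S+\frac\mu4\|u-y_{k+1}\|^2. \tag{4}
$$

So we only need the mean of $g$ and a lower bound on the mean of $S$. Up to mean-zero noise, $G_{k+1}$ is $p$ times a telescoping sum over the epoch whose last term is $g$. Since the length is geometric, $p$ times the sum has the same mean as its last term. This explains the first half of the following lemma, which is proved in Appendix A.1.

**Lemma 3.1.** Under Assumption 1, (2) and (3), the vectors $y_{k+1}$, $e$, $g$ and $G_{k+1}$ have finite second moments under $\mathbb E_k$, and

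$$
\mathbb E_k\,g=\mathbb E_k\,G_{k+1},\qquad \mathbb E_k\,S\ge\frac{n\theta}4\,\mathbb E_k\|G_{k+1}\|^2. \tag{5}
$$

Substituting (5) into (4) yields the main theorem. The details are in Appendix A.2.

**Theorem 3.2 ([1, Theorem 3.6]).** Under Assumption 1, (2) and (3), Algorithm 1 satisfies

$$
\mathbb Ef(y_k)-f_*\le\tfrac76(1-\tau)^k\,[f(y_0)-f_*]\qquad\text{for all }k\ge0.
$$

In particular, for any $\varepsilon>0$ we have $\mathbb Ef(y_k)-f_*\le\varepsilon$ whenever

$$
k\ge\max\Big\{4,\ 8n^{-1/4}\sqrt{\delta/\mu}\Big\}\log\frac{2[f(y_0)-f_*]}\varepsilon .
$$

The expected communication complexity is therefore $\tilde{\mathcal O}(n+n^{3/4}\sqrt{\delta/\mu})$.

**Remark 3.3.** Our proof keeps two devices from [1]: the geometric identity (10), and the reference function $h$ with its bounds (8). The function $\phi$ in Appendix A.1 is the Bregman divergence of $h$ with one argument fixed at the start of the epoch. We also verify the integrability needed for an epoch of unbounded length, which [1] leaves implicit.

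## 4 Lower Bound

This section shows that the rate in Theorem 3.2 is nearly optimal. It is independent of Section 3.

### 4.1 Definition of Algorithms

The following class contains that of [1, Definition F.1], with the initial point placed at the origin.

**Definition 4.1.** An algorithm maintains a subspace $\mathcal I$, initially $\{0\}$. A *query* to node $i$ at $x\in\mathcal I$, with any $\gamma>0$, enlarges $\mathcal I$ by the span of $\nabla f_i(x)$ and
$$\operatorname{prox}_{f_i}^\gamma(x)=\arg\min_u\Big\{f_i(u)+\frac1{2\gamma}\|u-x\|^2\Big\}.$$
A *sweep* queries all nodes at one common point. The master may be queried freely at any time.

The algorithm makes a sweep at $0$, runs $N$ rounds, and outputs a point of $\mathcal I$. In round $t$ it queries a random node $i_t$ and tosses a coin $\chi_t\in\{0,1\}$. If $\chi_t=1$, it makes one further query and then a sweep. Given the earlier rounds,
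$$\mathbb P(i_t=i)\le q_0/n\quad(i\ge2),\qquad \mathbb P(\chi_t=1)\le c_0/n,$$
where $q_0$ and $c_0$ are constants.

As in [1], the expected communication cost is counted as $\Theta(n+N)$.

### 4.2 The Construction and Results

We use the instance of [1] in a different parametrization. Let $n\ge3$ and $\delta,\mu,\Delta>0$. Define $\xi$, $q\in(0,1)$, $\kappa$ and $\sigma$ by

$$
\xi=\frac\delta{\sqrt{8n+4}},\qquad \frac{(1-q)^2}q=\frac\mu\xi,\qquad \kappa=\mu+\xi(1-q),\qquad \sigma=\sqrt{2\Delta/\kappa}.
$$

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$, and let $\mathcal F_k$ be the span of those $\mathbf e_l$ with $l\le k$. Put $b_l=\mathbf e_l-\mathbf e_{l+1}$ for $l<m$, and $b_m=\sqrt{1-q}\,\mathbf e_m$. Node $i\ge2$ *owns* the indices $l\in[m]$ with $l\equiv i-1\pmod{n-1}$. Let $B_i$ be the sum of $b_lb_l^\top$ over these indices, and set

$$
f_1(x)=\frac\mu2\|x\|^2-n\kappa\sigma\langle\mathbf e_1,x\rangle,\qquad f_i(x)=\frac\mu2\|x\|^2+\frac{n\xi}2\,x^\top B_ix\quad(i\ge2). \tag{6}
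$$

**Proposition 4.2.** The instance (6) has the following properties.

1. $f$ is $\mu$-strongly convex and the $f_i$ satisfy $\delta$-AveSS.
2. For $k\ge1$, a query to node $i$ at a point of $\mathcal F_k$ returns vectors in $\mathcal F_{k+1}$. They lie in $\mathcal F_k$ unless $i$ owns $k$.
3. $f(0)-f_*=\Delta$, and $f(x)-f_*\ge\Delta q^{2k}$ whenever $x\in\mathcal F_k$ and $k<m$.

**Theorem 4.3 ([1, Theorems 4.4 and F.7]).** Let $0<\varepsilon\le\Delta q^3/9$, and put $\ell=\frac{\log(\Delta/(9\varepsilon))}{2\log(1/q)}$ and $m=\lfloor\ell\rfloor+2$. If an algorithm of Definition 4.1, applied to (6), outputs $\hat x$ with $\mathbb Ef(\hat x)-f_*<\varepsilon$, then

$$
N\ge\frac{n\log(\Delta/(9\varepsilon))}{9(q_0+2c_0)\log\big(1+(8n+4)^{1/4}\sqrt{\mu/\delta}\big)}.
$$

Consequently, its expected communication cost is both

$$
\Omega\Big(n+n^{3/4}\sqrt{\delta/\mu}\,\log\frac\Delta{9\varepsilon}\Big)\quad\text{and}\quad\Omega\Big(n+\frac{n\log(\Delta/(9\varepsilon))}{1+(\log(\mu\sqrt n/\delta))_+}\Big).
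$$

Both statements are proved in Appendix B.

## 5 Conclusion

The convergence of AccSVRS rests on the two relations in (5). Any other inner routine with a pair $(g,S)$ satisfying (4) and a direction satisfying (5) can replace the epoch without changing the outer proof. It would be interesting to see whether this also shortens the analysis of methods with biased compression [4].

## References

[1] D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023. arXiv:2304.07504.

[2] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

[3] A. Khaled and C. Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257.

[4] D. Bylinkin and A. Beznosikov. Accelerated methods with compressed communications for distributed optimization problems under data similarity. AAAI, 2025. arXiv:2412.16414.

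[5] R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.

[6] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

[7] L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient method. arXiv:1609.03261.

[8] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization, 23(2), 2013.

[9] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[10] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. arXiv:2206.08627.

[11] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

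[12] Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280.

[13] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Translate coordinates so that $x_{k+1}=w_0=0$. Abbreviate

$$\mathbb E=\mathbb E_k,\qquad y=w_T,\qquad a=w_{T-1},\qquad i=i_{T-1},\qquad j=j_k,\qquad G=G_{k+1}.$$

Then $i$ is uniform and independent of $(T,a)$, and $j$ is uniform and independent of $y$.

Let $r_l(w)=\theta\big(\nabla[f_l-f](w)-\nabla[f_l-f](0)\big)$. By AveSS and $n\theta^2\delta^2=\frac1{16}$,

$$
r_l(0)=0,\qquad \sum_{l=1}^n r_l=0,\qquad \sum_{l=1}^n\|r_l(v)-r_l(w)\|^2\le\frac1{16}\|v-w\|^2. \tag{7}
$$

In particular, every $r_l$ is a $\frac14$-Lipschitz gradient field. Let $h$ be the function with $h(0)=0$ and $\nabla h(w)=w+r_1(w)$. Integrating along a segment gives

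$$
\tfrac38\|v-w\|^2\le h(v)-h(w)-\langle\nabla h(w),v-w\rangle\le\tfrac58\|v-w\|^2. \tag{8}
$$

In this notation, $\theta\nabla A^{T-1}(w)=\theta\nabla f(w)+\nabla h(w)-\nabla h(a)+r_i(a)$. The definitions of $g$ and $G$ therefore read

$$
-\theta g=\nabla h(y)-\nabla h(a)+r_i(a),\qquad s:=-n\theta G=\nabla h(y)-r_j(y). \tag{9}
$$

Regard the inner sequence as running forever, independently of $T$. For $t\ge1$ we have $\mathbb P(T-1=t)=(1-p)\,\mathbb P(T=t)$. Hence

$$
\mathbb E\psi(a)=(1-p)\,\mathbb E\psi(y)\qquad\text{whenever }\psi(0)=0, \tag{10}
$$

provided $\psi$ is nonnegative or $\psi(y)$ is integrable. Integrability is checked at the end of the proof.

**The mean.** The terms $r_i(a)$ and $r_j(y)$ have mean zero. So (9), and (10) with $\psi=\nabla h$, give

$$-\theta\,\mathbb Eg=p\,\mathbb E\nabla h(y)=-\theta\,\mathbb EG.$$

**The second moment.** Up to an affine term, $\theta A^{T-1}$ equals $\theta f+h$, which is $\frac34$-strongly convex. Let $\hat y$ be the minimizer of $A^{T-1}$. By (3) and $\theta\mu\le\frac14$, we have $\|y-\hat y\|\le\frac43\theta\|e\|\le\frac13\|a-\hat y\|$. Thus $\|a-\hat y\|\le\frac32\|y-a\|$, and (3) gives

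$$
\frac\theta\mu\|e\|^2\le\frac18\|y-a\|^2. \tag{11}
$$

Put $\phi(w)=\langle\nabla h(w),w\rangle-h(w)$. The left side of (8) at $(v,w)=(y,a)$ and Young's inequality give, respectively,

$$
\begin{aligned}
\langle\nabla h(y)-\nabla h(a),y\rangle&\ge\phi(y)-\phi(a)+\tfrac38\|y-a\|^2,\\
\langle r_i(a),y\rangle&\ge\langle r_i(a),a\rangle-\|r_i(a)\|^2-\tfrac14\|y-a\|^2 .
\end{aligned}
$$

By (9), the left sides sum to $-\theta\langle g,y\rangle$. Add the two lines and subtract (11). The multiples of $\|y-a\|^2$ cancel, leaving

$$
\theta S\ge\phi(y)-\phi(a)+\langle r_i(a),a\rangle-\|r_i(a)\|^2. \tag{12}
$$

By (7), $\mathbb E\langle r_i(a),a\rangle=0$ and $\mathbb E\|r_i(a)\|^2\le\frac p{16}\mathbb E\|a\|^2$. Applying (10) to $\phi$ and $\|\cdot\|^2$, we get

$$
\theta\,\mathbb ES\ge p\,\mathbb E\big[\phi(y)-\tfrac1{16}\|y\|^2\big]. \tag{13}
$$

It remains to compare the right side with $\mathbb E\|s\|^2$. By (8), $\phi(y)\ge\frac38\|y\|^2$ and $h(y)\le\frac58\|y\|^2$, so

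$$\mathbb E\langle s,y\rangle=\mathbb E[\phi(y)+h(y)]\le\mathbb E\big[2\phi(y)+\tfrac14\|y\|^2\big].$$

Also $\|s-y\|=\|r_1(y)-r_j(y)\|\le\frac12\|y\|$. Squaring this gives

$$\mathbb E\|s\|^2\le\mathbb E\big[2\langle s,y\rangle-\tfrac34\|y\|^2\big]\le4\,\mathbb E\big[\phi(y)-\tfrac1{16}\|y\|^2\big].$$

With (13), we obtain $\theta\,\mathbb ES\ge\frac p4\mathbb E\|s\|^2=\frac{n\theta^2}4\mathbb E\|G\|^2$, as claimed.

**Integrability.** Inequalities (4), (11) and (12) hold pointwise. Taking $u=0$ in (4) shows that $\theta S\le C:=\theta[f(0)-f_*]$. Condition (12) on $T=t+1$, and use (7) and $\|w\|^2\le\frac83\phi(w)$. By induction on $t$, every $\mathbb E\phi(w_t)$ is finite and

$$\mathbb E\phi(w_{t+1})\le(1+p/6)\,\mathbb E\phi(w_t)+C.$$

Since $(1-p)(1+p/6)<1$, the series $\mathbb E\phi(y)=\sum_{t\ge1}p(1-p)^{t-1}\mathbb E\phi(w_t)$ converges. Hence $y$ is square integrable, and so is $a$ by (10). By (9) and (11), the same holds for $g$, $G$ and $e$. $\square$

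### A.2 Proof of Theorem 3.2

Write $G=G_{k+1}$. The choice (2) gives $\alpha\tau=n\theta/2$ and $\mu\alpha\ge8\tau$.

Average (4) at $u=y_k$ and $u=x_*$ with weights $1-\tau$ and $\tau$. Note that $(1-\tau)y_k+\tau x_*-x_{k+1}=\tau(x_*-z_k)$. Taking $\mathbb E_k$ and applying (5), we find

$$
(1-\tau)f(y_k)+\tau f_*\ge\mathbb E_k\Big[f(y_{k+1})+\tau\langle G,x_*-z_k\rangle+\frac{\alpha\tau}2\|G\|^2+\frac{\mu\tau}4\|y_{k+1}-x_*\|^2\Big].
$$

The point $z_{k+1}$ is a weighted average of $z_k-\alpha G$ and $y_{k+1}$. By convexity of the squared norm,

$$
(1+\beta)\|z_{k+1}-x_*\|^2\le\|z_k-x_*\|^2+2\alpha\langle G,x_*-z_k\rangle+\alpha^2\|G\|^2+\beta\|y_{k+1}-x_*\|^2 .
$$

Multiply this by $\frac\tau{2\alpha}$, take $\mathbb E_k$, and combine it with the previous inequality. The terms containing $G$ cancel, and $\frac{\tau\beta}{2\alpha}\le\frac{\mu\tau}4$. Thus

$$
\mathbb E_k\Big[f(y_{k+1})-f_*+\frac{\tau(1+\beta)}{2\alpha}\|z_{k+1}-x_*\|^2\Big]\le(1-\tau)[f(y_k)-f_*]+\frac\tau{2\alpha}\|z_k-x_*\|^2 .
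$$

Since $\beta\ge2.4\tau$ and $\tau\le\frac14$, we have $1+\beta\ge\frac1{1-\tau}$. Therefore $\mathbb E_k\Phi_{k+1}\le(1-\tau)\Phi_k$ for

$$\Phi_k=f(y_k)-f_*+\frac\tau{2\alpha(1-\tau)}\|z_k-x_*\|^2 .$$

By strong convexity and $z_0=y_0$,

$$\Phi_0\le\Big(1+\frac\tau{\mu\alpha(1-\tau)}\Big)[f(y_0)-f_*]\le\frac76[f(y_0)-f_*].$$

This proves the rate. The iteration bound follows from $1-\tau\le\exp(-\tau)$ and $1/\tau=\max\{4,8n^{-1/4}\sqrt{\delta/\mu}\}$. Multiplying it by $4n+2$ gives the communication bound. $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 4.2

Put $B_1=0$, $B=\sum_iB_i$ and $M_m=\mu I+\xi B$. Then $f(x)=\frac12x^\top M_mx-\kappa\sigma\langle\mathbf e_1,x\rangle$.

**Property 1.** Strong convexity holds because $M_m\succeq\mu I$. Since $n\ge3$, no node owns two consecutive indices. The vectors $b_l$ of one node are therefore orthogonal, and each has $\|b_l\|^2\le2$. Bounding a variance by a second moment,

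$$
\frac1n\sum_i\|(nB_i-B)u\|^2\le n\sum_i\|B_iu\|^2\le2n\sum_l\langle b_l,u\rangle^2\le8n\|u\|^2 .
$$

AveSS follows from $\nabla^2(f_i-f)=\xi(nB_i-B)$ and $8n\xi^2\le\delta^2$.

**Property 2.** The master returns linear combinations of $x$ and $\mathbf e_1$. Node $i\ge2$ returns $(\mu I+n\xi B_i)x$ and $((1+\gamma\mu)I+\gamma n\xi B_i)^{-1}x$. Both maps preserve every invariant subspace of $B_i$. The subspace $\mathcal F_k$ is invariant unless $i$ owns $k$. In that case $i$ does not own $k+1$, so $\mathcal F_{k+1}$ is invariant.

**Property 3.** Let $v_m=(1,q,\dots,q^{m-1})^\top$. The first entry of $M_mv_m$ is $\kappa$, and entry $l\ge2$ is $q^{l-1}[\mu+\xi(2-q-1/q)]=0$. Thus $M_mv_m=\kappa\mathbf e_1$ and $v_m^\top M_mv_m=\kappa$ in every dimension $m\ge1$. It follows that $x_*=\sigma v_m$ and $f(0)-f_*=\kappa\sigma^2/2=\Delta$.

For $x\in\mathcal F_k$, the last $m-k$ coordinates of $u=x_*-x$ form the vector $\sigma q^kv_{m-k}$. Keeping only the terms with $l>k$,

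$$
2[f(x)-f_*]=\sum_{l=1}^m\big(\mu u_l^2+\xi\langle b_l,u\rangle^2\big)\ge\sigma^2q^{2k}\,v_{m-k}^\top M_{m-k}v_{m-k}=2\Delta q^{2k}.\qquad\square
$$

### B.2 Proof of Theorem 4.3

Let $K_t$ be the least $k\ge1$ such that $\mathcal I\subseteq\mathcal F_k$ after $t$ rounds. At the origin, only the master returns nonzero vectors, and these lie in $\mathcal F_1$. So $K_0=1$.

By Property 2, the first non-master query of a round raises this index by at most one, and only if the queried node owns the index. The further query and the sweep raise it by at most one each. Hence

$$
K_t-K_{t-1}\le\mathbf 1\{i_t\text{ owns }K_{t-1}\}+2\chi_t,\qquad\text{so}\qquad \mathbb E[K_N-1]\le\frac{(q_0+2c_0)N}n .
$$

On the event $K_N\le\lfloor\ell\rfloor$, Property 3 gives $f(\hat x)-f_*\ge\Delta q^{2\ell}=9\varepsilon$. This event therefore has probability below $\frac19$. Since $\ell\ge\frac32$,

$$\mathbb E[K_N-1]\ge\tfrac89\lfloor\ell\rfloor\ge\tfrac49\ell .$$

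Thus $N\ge\frac{4n\ell}{9(q_0+2c_0)}$. Finally, $q^{-1/2}=q^{1/2}+\sqrt{\mu/\xi}$ implies $\log(1/q)\le2\log(1+\sqrt{\mu/\xi})$, which gives the stated bound on $N$. The two asymptotic forms follow from $\log(1+t)\le t$ and $\log(1+t)\le1+(\log t)_+$ for $t>0$. $\square$
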